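\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\cT}{\mathcal T}
\newcommand{\hT}{\widehat{\mathcal T}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Analysis of Q-learning with Arbitrary Momentum and Restart:\\ A Tight Lower Bound for Linear-Span Optimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Momentum and restart are added to Q-learning in the hope of speeding it up. With effective horizon $H$ and accuracy $\varepsilon$, vanilla Q-learning needs about $H^4/\varepsilon^2$ iterations, whereas the statistical limit is $H^3/\varepsilon^2$. We show that no optimizer whose iterates are linear combinations of past stochastic gradients can close this gap. We work in the synchronous simulator model $s'=f(s,a,w)$, where each iteration draws a fresh disturbance $w$ that different state-action pairs may share. We construct one Markov decision process of polynomial size on which all such optimizers need $\widetilde\Omega(H^4/\varepsilon^2)$ iterations. Their coefficients may have any sign and size, and may even be chosen with knowledge of the model and of all future samples. The bound therefore covers every momentum schedule, adaptive restart signal and averaging rule. It is tight up to logarithmic factors, and in the same model $\widetilde O(H^3/\varepsilon^2)$ samples suffice once a sample may be evaluated at two points.
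\end{abstract}

\section{Introduction}

Q-learning \cite{watkins} moves its estimate along a sampled Bellman residual. The residual plays the role of a stochastic gradient, so it can be passed to any optimizer. Weng, Xiong, Liang and Zhang \cite{weng} used AMSGrad and proposed to restart its momentum periodically. They gave finite-time bounds and reported large empirical gains, including a control problem on which the restarted method overtakes value iteration. Their bounds do not show an advantage over the vanilla update.

There is a precise gap that such an advantage could fill. Let $H=1/(1-\gamma)$, where $\gamma$ is the discount factor. Up to logarithms, synchronous Q-learning takes $H^4/\varepsilon^2$ iterations to reach accuracy $\varepsilon$ \cite{li}, while the minimax rate is $H^3/\varepsilon^2$ \cite{azar}. The loss comes from the overestimation caused by maximizing over noisy values \cite{thrun}. An optimizer has plausible ways to remove it. It can alternate cheap noisy stages with a few accurate ones, or extrapolate with large steps. It can also estimate the bias and subtract it with negative weights. This leads to our first question.
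\begin{itemize}
\item \emph{Q1: Is there a choice of momentum, step sizes and restart times that improves the order $H^4/\varepsilon^2$?}
\end{itemize}
In convex optimization, restart is often triggered by a signal computed along the run \cite{odonoghue}. Weng et al.\ close their paper by proposing such a mechanism for Q-learning.
\begin{itemize}
\item \emph{Q2: Does it help to choose the restart times and the other coefficients from the data?}
\end{itemize}
If it does not, one would like to know whether the optimizer or the data is responsible.
\begin{itemize}
\item \emph{Q3: Can a different use of the same samples remove the extra factor $H$?}
\end{itemize}
In the simulator model of Section~\ref{sec:prelim}, the answer is no to Q1 and Q2, and yes to Q3.

\subsection{Main Contributions}

\textbf{Our main result} (Theorem~\ref{thm:lower}) is a lower bound of order $H^4/(\varepsilon^2\log^3(H/\varepsilon))$ for all linear-span optimizers. It assumes nothing about stability, boundedness, memory or the signs of the coefficients. With probability $0.99$, \emph{every} table that can be reached within this many iterations has a greedy action that loses more than $2\varepsilon$. The hard instance has polynomial size, so the extra factor $H$ is not hidden in a logarithm of the number of states.

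\textbf{To show tightness}, we prove two upper bounds in the same model (Theorem~\ref{thm:upper}). A linear-span method attains $\widetilde O(H^4/\varepsilon^2)$, and a restarted method that evaluates samples twice attains $\widetilde O(H^3/\varepsilon^2)$. These algorithms and rates are known for independent sampling. We include a short proof that allows any dependence between state-action pairs.

\subsection{Related Work}

\paragraph{Sample complexity of Q-learning.}
The closest work is that of Li et al.\ \cite{li}. They prove the $H^4/\varepsilon^2$ lower bound for vanilla Q-learning with constant or rescaled linear step sizes, on an instance with four states and independent samples. Recent treatments \cite{chen,peng} rely on this algorithm-specific bound. Our theorem covers a far larger class of algorithms. It uses a larger instance with shared disturbances, so it does not formally contain theirs. Variance reduction attains the minimax rate \cite{sidford,wainwright}.

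\paragraph{Momentum and restart.}
Resetting the optimizer has been studied empirically in deep reinforcement learning \cite{weng,asadi}. Kidambi et al.\ \cite{kidambi} show that standard momentum can fail to improve stochastic gradient descent for least squares. For an exact Bellman operator, chain-shaped instances give lower bounds for linear-span methods \cite{goyal,lee}. We borrow the chain. By itself it forces only about $H$ evaluations and says nothing about how accurate they must be.

\paragraph{Stochastic oracle lower bounds.}
The idea of making each link of a chain cost many samples is due to Arjevani et al.\ \cite{arjevani}. Bravo and Contreras \cite{bravo} use it to bound linear-span methods for nonexpansive maps in $\ell_1$. Those oracles inspect the query and hide the next undiscovered coordinate. A transition kernel cannot inspect the query, so we need a different mechanism. Shehu \cite{shehu} gives a statistical lower bound for affine contractions. No such argument can prove Theorem~\ref{thm:lower}, because far fewer samples already determine the answer.

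\medskip
\noindent\textbf{Notations.} The Euclidean and maximum norms are $\norm{\cdot}$ and $\norm{\cdot}_\infty$. The all-ones table is $\one$, and $\one\{\cdot\}$ is an indicator. We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$, and $\oplus$ is addition modulo two. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ omit logarithmic factors.

\section{Preliminaries}\label{sec:prelim}

Consider a Markov decision process (MDP) with finite state and action spaces $\mathcal S,\mathcal A$, admissible actions $U(s)\subset\mathcal A$, deterministic rewards $R(s,a)\in[0,1]$ and transition kernel $P$. For a table $Q$, let $V_Q(s)=\max_{a\in U(s)}Q(s,a)$. An action is \emph{greedy} for $Q$ if it attains this maximum. The Bellman operator $\cT Q=R+\gamma PV_Q$ has a unique fixed point $Q^\star$, and we put $V^\star=V_{Q^\star}$. The \emph{gap} of action $a$ at state $s$ is $V^\star(s)-Q^\star(s,a)$.

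\subsection{Sampling Model}

We describe transitions by a system equation, as in stochastic control and empirical dynamic programming \cite{haskell}.

\begin{assumption}\label{asp:sim}
There are a map $f$ and i.i.d.\ disturbances $w_1,w_2,\dots$ such that $f(s,a,w_t)$ has law $P(\cdot\mid s,a)$ for every admissible pair $(s,a)$.
\end{assumption}

One \emph{sample} $w_t$ supplies a next state for every pair. Different iterations are independent, while different pairs in one iteration may be dependent. The independent generative model is the special case in which $w_t$ has a separate independent coordinate for each pair.

\subsection{Q-learning Algorithm}

The empirical Bellman operator and the stochastic gradient at time $t$ are
\[
(\hT_tQ)(s,a)=R(s,a)+\gamma V_Q\big(f(s,a,w_t)\big),\qquad g_t=Q_t-\hT_tQ_t .
\]
Vanilla synchronous Q-learning is the recursion $Q_{t+1}=Q_t-\alpha_tg_t$.

\section{Complexity Analysis of Q-learning with Momentum Restart}

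\subsection{Q-Span Algorithm}

Algorithm~\ref{alg:span} lets the optimizer form any linear combination of the gradients it has received.

\begin{algorithm}[h]
\caption{Q-Span}\label{alg:span}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a constant table $Q_1$.
\FOR{$t=1,\dots,T$}
\STATE Draw $w_t$ and compute $g_t=Q_t-\hT_tQ_t$.
\STATE Choose any $Q_{t+1}\in\operatorname{span}\{\one,g_1,\dots,g_t\}$.
\ENDFOR
\STATE \textbf{Output:} $Q_{T+1}$.
\end{algorithmic}
\end{algorithm}

The class contains heavy-ball and Nesterov momentum with arbitrary schedules, restarted by any rule. It contains Anderson acceleration, anchoring, minibatches, iterate averaging and Richardson extrapolation between separate runs. Target networks are included by taking $Q_t$ to be the target table.

It also contains the synchronous tabular forms of Q-AMSGrad and Q-AMSGradR \cite{weng} with a scalar second moment, that is, with $\norm{g_t}^2$ in place of $g_t^2$. Their projection onto a ball centered at zero is then a rescaling.

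\subsection{Complexity Result}

\begin{theorem}[Lower bound for Q-Span]\label{thm:lower}
There are universal constants $c,C,H_0>0$ with the following property. Let $H\ge H_0$ and $e^{-\sqrt H}\le\varepsilon\le10^{-3}$, and put
\[
T=\left\lfloor\frac{c\,H^4}{\varepsilon^2\log^3(H/\varepsilon)}\right\rfloor .
\]
There is an MDP with $|\mathcal S||\mathcal A|\le(H/\varepsilon)^C$, together with a simulator satisfying Assumption~\ref{asp:sim}, for which the following holds with probability at least $0.99$ over $w_1,\dots,w_T$. For every sequence $Q_1,\dots,Q_{T+1}$ allowed by Algorithm~\ref{alg:span}, some greedy action of $Q_{T+1}$ has gap larger than $2\varepsilon$. In particular,
\[
\norm{Q_{T+1}-Q^\star}_\infty>\varepsilon .
\]
\end{theorem}

The event does not depend on the optimizer. The coefficients may therefore be tuned in hindsight, with knowledge of $Q^\star$ and of all samples. Shorter runs are covered, since an iterate can be repeated. The theorem also applies to control: some greedy policy of the output is more than $2\varepsilon$ suboptimal. For $\varepsilon<e^{-\sqrt H}$, the stated bound would be weaker than the minimax rate.

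The instance is a chain of about $2H$ levels, along which the optimal value changes by about $\eta\approx\varepsilon/H$ per level. Each optimal action competes with many slightly worse actions that can jump against the direction of the chain. If the noise in an iterate is much larger than $\eta$, these competitors become greedy and push information \emph{backward}, far enough to offset any amplification by the optimizer. Information can thus advance only through iterates whose noise is about $\eta$ or less. Further competitors force every sample that carries such information to have variance of order $H$. Each link then costs about $H/\eta^2$ samples, and about $H$ links must be crossed in succession.

\begin{remark}[Scope]\label{rem:scope}
The proof uses disturbances shared between pairs. We do not prove the bound for the independent generative model. The theorem does imply that any better bound for a Q-Span method in that model must use independence between pairs.

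The entrywise scaling in the original Q-AMSGrad and Q-AMSGradR leaves the span and is not covered. Some restriction on the queries is unavoidable: a table with distinct values at distinct states reveals the sampled transitions, and hence allows model-based learning.
\end{remark}

\section{Convergence Analysis of Restart with Sample Reuse}

\subsection{Restarted Algorithms}

For a batch $\mathcal B$ of samples, let $\hT_{\mathcal B}$ be the average of their empirical Bellman operators. Option A of Algorithm~\ref{alg:restart} is phased Q-learning \cite{kearns}, which is an instance of Q-Span. Option B recenters at each restart, following \cite{sidford,wainwright}. It also forms only linear combinations, but it evaluates each inner sample at two tables.

\begin{algorithm}[h]
\caption{Restarted minibatch Q-learning}\label{alg:restart}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $I,m,n_1,n_2$ and $Q=0$.
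\FOR{$i=1,\dots,I$}
\STATE Option B only: set $\bar Q=Q$ and $Y=\hT_{\mathcal B_0}\bar Q$, with a fresh batch of size $n_1$.
\FOR{$k=1,\dots,m$}
\STATE Option A: $Q\leftarrow\hT_{\mathcal B}Q$, with a fresh batch of size $n_1$.
\STATE Option B: $Q\leftarrow Y+\hT_{\mathcal B}Q-\hT_{\mathcal B}\bar Q$, with a fresh batch of size $n_2$.
\ENDFOR
\ENDFOR
\STATE \textbf{Output:} $Q$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Result}

\begin{theorem}[Matching upper bounds]\label{thm:upper}
Let Assumption~\ref{asp:sim} hold, and let $\gamma\ge1/2$, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. Put $I=\lceil\log_2(H/\varepsilon)\rceil$, $m=\lceil2H\rceil$ and
\[
\Lambda=\log\frac{4I(m+1)|\mathcal S||\mathcal A|}{\delta},\qquad
n_1=\left\lceil\frac{2^{13}\Lambda H^3}{\varepsilon^2}\right\rceil,\qquad
n_2=\left\lceil2^{13}\Lambda H^2\right\rceil .
\]
Under either option, the output satisfies $\norm{Q-Q^\star}_\infty\le\varepsilon$ with probability at least $1-\delta$. Option A uses $O(I\Lambda H^4/\varepsilon^2)$ samples. Option B uses $O(I\Lambda H^3/\varepsilon^2)$ samples, each evaluated at most twice.
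\end{theorem}

On MDPs of the size in Theorem~\ref{thm:lower}, both $I$ and $\Lambda$ are $O(\log(H/\varepsilon))$ at fixed confidence. The worst-case complexity of Q-Span is therefore $\widetilde\Theta(H^4/\varepsilon^2)$, and a second evaluation saves a factor $\widetilde\Theta(H)$.

\section{Conclusion}

We determined, up to logarithms, the worst-case sample complexity of Q-learning with an arbitrary linear-span optimizer in the simulator model. Momentum, restart and scalar adaptation leave it at $H^4/\varepsilon^2$, however they are tuned. An improvement requires an operation outside this class, and reusing samples is one that suffices. We leave open whether the same lower bound holds when all state-action pairs are sampled independently.

\newpage
\appendix
\noindent{\Large\textbf{Supplementary Material}}

\section{Details of the Hard Instance}\label{app:instance}

We first build one block, with rewards in $[-4,4]$. The final MDP consists of copies of this block, with $R$ replaced by $(R+4)/8$.

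\subsection{Parameters}

Let $H,\varepsilon,T$ be as in Theorem~\ref{thm:lower}, with $c\le1$, and put
\[
n=\lceil H\rceil,\quad p=\frac1H,\quad \ell=\lceil6\log(H/\varepsilon)\rceil,\quad
\eta=\frac{400\varepsilon}{H},\quad \kappa=(\ell+1)\eta,\quad \rho=\frac1{100\ell}.
\]
Let $N=\lceil C_0T^2\rceil$ for a large universal constant $C_0$. Note that $1-p=\gamma$ and $\eta H\le0.4$. As $H\to\infty$, uniformly over the allowed $\varepsilon$,
\begin{equation}\label{eq:small}
\kappa\sqrt{H\ell}\to0,\qquad TH\ell e^{-\ell}\to0,\qquad \sqrt T\,2^{-\ell}\to0,\qquad \sqrt T e^{-H/2}\to0 .
\end{equation}
The first quantity is $O\big(\log^{3/2}(H/\varepsilon)/\sqrt{H/\varepsilon}\big)$. The other limits follow from $T\le H^4/\varepsilon^2$ and $\varepsilon\ge e^{-\sqrt H}$. We take $H_0$ large enough for each use of \eqref{eq:small}. In particular, $\kappa\le1/8$.

\subsection{Disturbances, States and Actions}

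A disturbance $w$ has four independent parts:
\begin{itemize}
\item a bit $\tau$ with mean $p$, together with bits $\chi^1,\dots,\chi^N$ that are i.i.d.\ given $\tau$, with mean $\rho(1-p)$ if $\tau=1$ and mean $\rho p$ if $\tau=0$;
\item an index $\omega$, uniform on $[N]$;
\item an index $\omega'$, uniform on $[n]$;
\item independent uniform signs $\xi^1,\dots,\xi^N$.
\end{itemize}
A \emph{rule} $\psi$ is one of the following $\{0,1\}$-valued functions of $w$. The value $1$ will mean leaving the chain. Each rule carries a bonus $r_\psi$.
\begin{center}
\begin{tabular}{cllc}
\toprule
Family & $\psi(w)$ & $\Pr(\psi=0)$ & $r_\psi$\\
\midrule
(a) & $\tau$ & $\gamma$ & $0$\\
(b) & $\tau\oplus\one\{\omega=i\}$, $i\in[N]$ & at most $\gamma$ & $0$\\
(c) & $\tau\oplus\chi^i$, $i\in[N]$ & $\gamma$ & $0$\\
(d) & $\max(\tau,\one\{\omega'=i\})$, $i\in[n]$ & $\gamma(1-1/n)$ & $1/4$\\
\bottomrule
\end{tabular}
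\end{center}

The states are a root $o$ and the pairs $(b,x)$ with $b\in\{0,\dots,2n\}\cup\{\dagger\}$ and $x\in\{-2,\dots,2\}$. We call $b\ne\dagger$ a \emph{level}. An action at level $b$ is a tuple $(j,b',\psi,i)$ consisting of a type $j$, a target level $b'\in\{0,\dots,2n\}$, a rule $\psi$ and an index $i\in[N]$. The admissible actions and their fees are as follows.
\begin{center}
\begin{tabular}{cllc}
\toprule
Type $j$ & Targets & Rules & Fee $\kappa_j$\\
\midrule
$0$ & $b'\le(b-1)_+$ & (a) only & $0$\\
$1$ & $b'\le b+\ell$ & all & $\kappa$\\
$2$ & all & all & $1$\\
\bottomrule
\end{tabular}
\end{center}
At state $(b,x)$, this action has reward
\[
x+1-\eta\one\{b'=0\}+r_\psi-\kappa_j .
\]
It leads to $(b',j\xi^i)$ if $\psi(w)=0$, and to $(\dagger,j\xi^i)$ otherwise.

The state $(\dagger,x)$ has one action, which has reward $x$ and leads to $(\dagger,0)$. The root has two actions. Action \textsf{high} has reward $0$ and leads to $(2n,0)$. Action \textsf{low} has reward $\eta$ and leads to $(n,0)$. We call \textsf{low} and all actions of type $2$ \emph{bad}.

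\begin{lemma}\label{lem:gap}
Every bad action in the block has gap at least $20\varepsilon$.
\end{lemma}
\begin{proof}
Put $G=1/(1-\gamma^2)=H/(1+\gamma)$ and $q(b)=G(1-\eta\gamma^{2b})$. Then $q>0$ and $0\le q(b+1)-q(b)\le\eta$. Since $1+\gamma^2G=G$, we also have
\begin{equation}\label{eq:q}
1-\eta\one\{b'=0\}+\gamma^2q\big((b'-1)_+\big)=q(b').
\end{equation}
We claim that $V^\star(\dagger,x)=x$ and $V^\star(b,x)=x+q((b-1)_+)$.

Apply the Bellman operator to this candidate. The signs $\xi^i$ have mean zero. For rules in family (d), the bonus $1/4$ is at most the loss $\gamma^2q((b'-1)_+)/n$, which tends to $1/2$ uniformly. Hence, by \eqref{eq:q}, action $(j,b',\psi,i)$ has value at most $x+q(b')-\kappa_j$, with equality for type $0$.

The best action of type $0$ thus attains the candidate value. Type $1$ does no better, because $b'-(b-1)_+\le\ell+1$. Type $2$ is worse by at least $1-\eta G\ge0.6\ge20\varepsilon$. This proves the claim. Finally, the gap of \textsf{low} is
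\[
\gamma\big(q(2n-1)-q(n-1)\big)-\eta
=\eta H\left(\frac{e^{-2}-e^{-4}}2+o(1)\right)\ge\frac{\eta H}{20}=20\varepsilon .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

We first treat fixed coefficients on one block, and then use copies of the block to treat all coefficients at once. We need two published results.

\begin{lemma}[$\varepsilon$-net theorem \cite{haussler,blumer}]\label{lem:net}
There is a universal constant $C_1$ with the following property. Consider a family of subsets of a finite probability space with VC dimension at most $D$, where $D\ge1$. With probability at least $0.99$, an i.i.d.\ sample of size at least $C_1D$ meets every member of the family that has probability at least $1/20$.
\end{lemma}

\begin{lemma}[{\cite{goldberg}; \cite[Theorem 8.4]{anthony}}]\label{lem:vc}
Let a family of sets be indexed by $\vartheta\in\mathbb R^d$. Suppose that membership of a point in the set indexed by $\vartheta$ can be decided from the point and $\vartheta$ with at most $J$ real arithmetic operations and comparisons. Then the family has VC dimension $O(dJ)$.
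\end{lemma}

\subsection{The Recursion with Fixed Coefficients}

Fix deterministic real numbers $\vartheta=(\lambda_t,K_{tk})$, where $1\le t\le T+1$ and $1\le k<t$. On one block, define
\begin{equation}\label{eq:normal}
Q_t(s,a)=\lambda_tR(s,a)+\sum_{k<t}K_{tk}V_k\big(f(s,a,w_k)\big),\qquad V_t=V_{Q_t}.
\end{equation}
A subscript $k$ on $\tau,\chi^i,\omega,\omega',\xi^i$ or $\psi$ denotes its value under $w_k$.

By induction, $V_t(\dagger,x)=\lambda_tx$. The coordinate $x$ affects only the current reward, so $V_t(b,x)=\lambda_tx+v_t(b)$ for some $v_t(b)$ determined by $w_1,\dots,w_{t-1}$. Define
\begin{align*}
\nu_t&=\max_{i\in[N]}\sum_{k<t}K_{tk}\lambda_k\xi_k^i,\\
E_t(b',\psi)&=\lambda_t\big(1-\eta\one\{b'=0\}+r_\psi\big)+\sum_{k<t}K_{tk}(1-\psi_k)v_k(b').
\end{align*}
Apart from the term $\lambda_tx$, the largest $Q_t$-value among actions of type $j$ with target $b'$ is
\[
F_t^0(b')=E_t(b',\tau),\qquad
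F_t^j(b')=\max_\psi E_t(b',\psi)+j\nu_t-\kappa_j\lambda_t\quad(j=1,2).
\]
Therefore
\begin{equation}\label{eq:v}
v_t(b)=\max\Big\{\max_{b'\le(b-1)_+}F_t^0(b'),\ \max_{b'\le b+\ell}F_t^1(b'),\ \max_{b'}F_t^2(b')\Big\}.
\end{equation}
The sets of targets grow with $b$, so the increments $u_t(b)=v_t(b)-v_t(b-1)$ are nonnegative for $b\in[2n]$. For every type $j$ and every $b'\in[2n]$, the definitions give
\begin{equation}\label{eq:lip}
F_t^j(b')-F_t^j(b'-1)\le\eta|\lambda_t|\one\{b'=1\}+\sum_{k<t}|K_{tk}|\,u_k(b').
\end{equation}

From now on, $\xi^i$ and $\chi^i$ denote the vectors $(\xi_k^i)_{k\le T}$ and $(\chi_k^i)_{k\le T}$. Given $\tau_1,\dots,\tau_T$, the vectors $\chi^i$ are i.i.d.\ with a product law, which we call $\mathbb P_\tau$. Consider three events.
\begin{itemize}
\item[(E1)] The indices $\omega_1,\dots,\omega_T$ are distinct.
\item[(E2)] For every $h\in\mathbb R^T$, we have $\max_i\langle h,\xi^i\rangle\ge\norm h/2$.
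\item[(E3)] Every closed half-space of $\mathbb P_\tau$-probability at least $1/20$ contains some $\chi^i$.
\end{itemize}
For $C_0$ large, each has probability at least $0.99$. Indeed, (E1) fails with probability at most $T^2/N$. Half-spaces of $\mathbb R^T$ have VC dimension $T+1$, so Lemma~\ref{lem:net}, applied conditionally on $\tau_1,\dots,\tau_T$, gives (E3). For (E2), we have $\E\langle h,\xi^1\rangle^4\le3\norm h^4$. The Paley--Zygmund inequality and symmetry then give $\Pr(\langle h,\xi^1\rangle\ge\norm h/2)\ge3/32$, and Lemma~\ref{lem:net} applies again.

We work on these events, so that $\nu_t\ge0$. Call a time $t$ \emph{active} if $\nu_t<\lambda_t$. An active time has $\lambda_t>0$. At an inactive time,
\[
F_t^2-F_t^1=\nu_t-(1-\kappa)\lambda_t\ge0,\qquad F_t^2-F_t^0\ge2\nu_t-\lambda_t\ge0 .
\]
Hence
\begin{equation}\label{eq:inactive}
t\text{ inactive}\quad\Longrightarrow\quad u_t\equiv0\text{ and an action of type $2$ is greedy for }Q_t .
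\end{equation}

\subsection{When an Action of Type 0 Can Be Greedy}

Call a pair $(t,b')$ \emph{quiet} if $t$ is active and $F_t^0(b')\ge F_t^1(b')$. For a given pair $(t,b')$ with $\lambda_t>0$, write
\[
c_k=K_{tk}v_k(b'),\qquad \Delta=\kappa\lambda_t,\qquad B=\{k<t:|c_k|>\Delta\}.
\]
All sums over $k$ below are restricted to $k<t$.

\begin{lemma}\label{lem:quiet}
With probability at least $0.9$, the events (E1)--(E3) hold and every quiet pair $(t,b')$ with $t\le T$ satisfies
\[
\text{\rm(i) }\nu_t\le\kappa\lambda_t,\qquad
\text{\rm(ii) }F_t^0(b')\ge\frac{H\lambda_t}8,\qquad
\text{\rm(iii) }|B|\le2H\ell,\qquad
\text{\rm(iv) }\sum_{k\notin B}c_k^2\le10^6H\ell\Delta^2 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: exceptional events.} Fix $(t,b')$ with $\lambda_t>0$. The number $\Delta$ is deterministic, and $c_k$ is determined by $w_1,\dots,w_{k-1}$. Split $B$ into $B^+=\{k:c_k>\Delta\}$ and $B^-=\{k:c_k<-\Delta\}$. The products
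\[
\prod_{k\in B^+}\frac{1-\tau_k}{1-p}\qquad\text{and}\qquad\prod_{k\in B^-}\frac{\tau_k}p
\]
are terminal values of nonnegative martingales with mean one. By Markov's inequality, each of the events
\begin{equation}\label{eq:exc}
\{|B^+|>H\ell\text{ and }\tau_k=0\text{ on }B^+\},\qquad
\{|B^-|>\ell\text{ and }\tau_k=1\text{ on }B^-\}
\end{equation}
has probability at most $e^{-\ell}$.

Let $\bar c_k=c_k\one\{k\notin B\}$ and $0<\theta\le1/\Delta$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the conditional expectation of $\exp(-\theta\bar c_k(\tau_k-p))$ given the past is at most $\exp(\theta^2p\bar c_k^2)$. Thus, with probability at least $1-e^{-\ell}$,
\begin{equation}\label{eq:mart}
\sum_k\bar c_k(\tau_k-p)\ge-\theta p\sum_k\bar c_k^2-\frac\ell\theta .
\end{equation}
For all pairs $(t,b')$ with $t\le T$ and $\lambda_t>0$, we exclude the events \eqref{eq:exc} and require \eqref{eq:mart} for all $\theta\in\Theta=\{2^{-i}/\Delta:i=0,\dots,\ell\}$. This costs probability at most $T(2n+1)(\ell+3)e^{-\ell}$, which is below $0.07$ by \eqref{eq:small}. Together with (E1)--(E3), the remaining event has probability at least $0.9$. Fix an outcome in it and a quiet pair.

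\emph{Step 2: proof of (i)--(iii).} Quietness means that, for every rule $\psi$,
\begin{equation}\label{eq:quiet}
\lambda_tr_\psi+\sum_kc_k(\tau_k-\psi_k)+\nu_t\le\Delta .
\end{equation}
Rule (a) gives (i). Averaging \eqref{eq:quiet} over the $n$ rules in family (d) gives
\[
\frac{\lambda_t}4-\frac1n\sum_kc_k(1-\tau_k)\le\Delta\le\frac{\lambda_t}8 .
\]
Hence $F_t^0(b')\ge\sum_kc_k(1-\tau_k)\ge n\lambda_t/8$, which gives (ii).

Put $d_k=c_k(2\tau_k-1)$ for $k<t$, and $d_k=0$ for $t\le k\le T$. By (E1), the rule in family (b) with index $\omega_k$ differs from $\tau$ only at time $k$. So \eqref{eq:quiet} gives $d_k\le\Delta$ for every $k$. It follows that $\tau_k=0$ on $B^+$ and $\tau_k=1$ on $B^-$. Since the events \eqref{eq:exc} are excluded, $|B^+|\le H\ell$ and $|B^-|\le\ell$. This gives (iii).

\emph{Step 3: proof of (iv).} For family (c), inequality \eqref{eq:quiet} gives
\begin{equation}\label{eq:chi}
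\langle d,\chi^i\rangle\le\Delta\qquad\text{for all }i\in[N].
\end{equation}
Let $\sigma^2=\rho p\sum_k\bar c_k^2$, and suppose that $\sigma>100\Delta$. Keep the outcome, and hence $d$, fixed. Draw an auxiliary vector $\chi\sim\mathbb P_\tau$ and put $Y=\sum_{k\notin B}d_k\chi_k$. The coordinates of $\chi$ are independent with means in $[\rho p,\rho]$. Over this auxiliary draw,
\[
\E Y=\rho\sum_k\bar c_k(\tau_k-p),\qquad \operatorname{Var}Y\ge(1-\rho)\sigma^2\ge(0.99\sigma)^2 .
\]
Since $100\Delta<\sigma\le\sqrt T\Delta$, the third limit in \eqref{eq:small} shows that some $\theta\in\Theta$ lies in $[1/(20\sigma),1/(10\sigma)]$. For this $\theta$, inequality \eqref{eq:mart} yields
\[
\E Y\ge-\theta\sigma^2-\frac1{100\theta}\ge-0.3\sigma .
\]
The centered summands of $Y$ are bounded by $\Delta$. By the Berry--Esseen theorem, which holds with constant $1$, the distribution function of the standardized $Y$ is within $\Delta/(0.99\sigma)<1/99$ of the standard normal one. So with probability at least $0.14$,
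\[
Y\ge\E Y+\sqrt{\operatorname{Var}Y}\ge0.69\sigma>2\Delta .
\]
By Step 2, the probability that $\chi_k=1$ for some $k\in B$ is at most $\rho p\,|B^+|+\rho\,|B^-|\le0.02$. The half-space $\{\chi:\langle d,\chi\rangle\ge2\Delta\}$ therefore has $\mathbb P_\tau$-probability at least $0.12$.

Event (E3) covers all half-spaces at once, including this outcome-dependent one. So the half-space contains some $\chi^i$, contradicting \eqref{eq:chi}. Hence $\sigma\le100\Delta$, which is (iv).
\end{proof}

\subsection{The Speed of Propagation}

For active $t$, define
\[
y_t(b)=\frac{e^b\,u_t(b)}{\lambda_t},\qquad \mu_{tk}=\frac{|K_{tk}\lambda_k|}{\lambda_t},\qquad \mu_t=(\mu_{tk})_{k<t}.
\]
For inactive $t$, set $y_t\equiv0$. By \eqref{eq:inactive}, the identity $e^b|K_{tk}|u_k(b)/\lambda_t=\mu_{tk}y_k(b)$ holds for active $t$ and all $k<t$. By (E2),
\begin{equation}\label{eq:mu}
\norm{\mu_t}\le2\nu_t/\lambda_t\le2,\qquad \sum_k\mu_{tk}\le2\sqrt T .
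\end{equation}
Put $z_t=\max_by_t(b)$, $Z_t=\max_{k\le t}z_k$ and $S_t=\sum_{k\le t}z_k^2$, with $Z_0=S_0=0$.

\begin{lemma}\label{lem:speed}
If the universal constant $c$ is small enough, then $Z_T\le21\eta e^{H/2}$ on the event of Lemma~\ref{lem:quiet}.
\end{lemma}

\begin{proof}
Let $t\le T$ and suppose that $u_t(b)>0$. Then $t$ is active, and the maximum in \eqref{eq:v} is attained by a term that is absent at level $b-1$. There are two possibilities. If both occur, we assign $(t,b)$ to the first.

\emph{Case 1: $b+\ell\le2n$ and $v_t(b)=F_t^1(b+\ell)$.} We have $v_t(b-1)\ge F_t^1(b+\ell-1)$ and $b+\ell\ge2$. Thus \eqref{eq:lip} and \eqref{eq:mu} give
\begin{equation}\label{eq:case1}
y_t(b)\le e^{-\ell}\sum_k\mu_{tk}\,y_k(b+\ell)\le2\sqrt Te^{-\ell}Z_{t-1}.
\end{equation}

\emph{Case 2: $b\ge2$ and $v_t(b)=F_t^0(b-1)$.} Since $v_t(b)\ge F_t^1(b-1)$, the pair $(t,b-1)$ is quiet. Lemma~\ref{lem:quiet}(i),(ii) and \eqref{eq:mu} give
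\begin{equation}\label{eq:pin}
\norm{\mu_t}\le2\kappa,\qquad v_t(b)\ge H\lambda_t/8 .
\end{equation}
Moreover $v_t(b-1)\ge F_t^0(b-2)$, so \eqref{eq:lip} gives
\begin{equation}\label{eq:case2}
y_t(b)\le e^2\eta+e\sum_k\mu_{tk}\,y_k(b-1).
\end{equation}
Let $c_k$ and $B$ be those of the quiet pair $(t,b-1)$. Divide the indices with $y_k(b-1)>0$ into three groups.
\begin{itemize}
\item Indices for which $(k,b-1)$ is in Case 1. By \eqref{eq:mu} and \eqref{eq:case1}, they contribute at most $4Te^{-\ell}Z_{t-1}$ to the sum in \eqref{eq:case2}.
\item The other indices in $B$. By \eqref{eq:pin}, Lemma~\ref{lem:quiet}(iii) and the Cauchy--Schwarz inequality, they contribute at most $2\kappa\sqrt{2H\ell}\,Z_{t-1}$.
\item The remaining indices. Here $k\notin B$ and $(k,b-1)$ is in Case 2. Applying \eqref{eq:pin} to $(k,b-1)$ gives $v_k(b-1)\ge H\lambda_k/8$, and so $|c_k|\ge\mu_{tk}H\lambda_t/8$. By Lemma~\ref{lem:quiet}(iv), the sum of $\mu_{tk}^2$ over this group is at most
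\[
\Gamma^2:=64\cdot10^6\,\frac{\ell\kappa^2}H .
\]
By the Cauchy--Schwarz inequality, the group contributes at most $\Gamma\sqrt{S_{t-1}}$.
\end{itemize}

Combining the two cases and using \eqref{eq:small}, we obtain for every $t\le T$
\[
z_t\le e^2\eta+\tfrac12Z_{t-1}+e\Gamma\sqrt{S_{t-1}} .
\]
Take the maximum over times up to $t$ and use $Z_{t-1}\le Z_t$. This gives $Z_t\le2e^2\eta+2e\Gamma\sqrt{S_{t-1}}$. With $W_t=8e^4\eta^2+8e^2\Gamma^2S_t$, it follows that
\[
Z_t^2\le W_{t-1},\qquad W_t=W_{t-1}+8e^2\Gamma^2z_t^2\le(1+8e^2\Gamma^2)W_{t-1}.
\]
Hence $Z_T\le21\eta\exp(30\Gamma^2T)$. Finally, $\Gamma^2=O\big(\varepsilon^2\log^3(H/\varepsilon)/H^3\big)$ with a universal constant. So $30\Gamma^2T\le H/2$ when $c$ is small enough.
\end{proof}

\begin{lemma}\label{lem:fixed}
For every fixed $\vartheta$, with probability at least $0.9$, some bad action is greedy for the table $Q_{T+1}$ in \eqref{eq:normal}.
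\end{lemma}
\begin{proof}
Work on the event of Lemma~\ref{lem:quiet} and put $t=T+1$. If $t$ is inactive, apply \eqref{eq:inactive}. Otherwise, \eqref{eq:mu} and Lemma~\ref{lem:speed} give
\begin{align*}
Q_t(o,\textsf{high})-Q_t(o,\textsf{low})
&=\sum_kK_{tk}\sum_{b=n+1}^{2n}u_k(b)-\eta\lambda_t\\
&\le\lambda_t\big(2\sqrt T\,Z_Te^{-n}-\eta\big)
\le\eta\lambda_t\big(42\sqrt Te^{-H/2}-1\big).
\end{align*}
This is negative by \eqref{eq:small}, so \textsf{low} is greedy.
\end{proof}

\subsection{All Coefficients at Once}

For each $\vartheta$, let $\mathcal F_\vartheta$ be the set of sequences $(w_1,\dots,w_T)$ for which the table $Q_{T+1}$ in \eqref{eq:normal} has a greedy bad action. By Lemma~\ref{lem:fixed}, each $\mathcal F_\vartheta$ has probability at least $0.9$.

The parameter $\vartheta$ has at most $(T+1)^2$ coordinates. Membership in $\mathcal F_\vartheta$ is decided by running \eqref{eq:normal}, which takes a number of arithmetic operations and comparisons polynomial in $T,N,n$. By Lemma~\ref{lem:vc}, the family $\{\mathcal F_\vartheta\}$ has VC dimension at most some $D=(H/\varepsilon)^{O(1)}$.

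Let the final MDP be the disjoint union of $\lceil C_1D\rceil$ blocks with independent disturbances and with rewards $(R+4)/8\in[0,1]$. Its size is $(H/\varepsilon)^{O(1)}$. By Lemma~\ref{lem:net}, the following event has probability at least $0.99$: for every $\vartheta$, the disturbance sequence of some block lies in $\mathcal F_\vartheta$.

Fix an outcome in this event and any run of Algorithm~\ref{alg:span}. By induction, $Q_t$ is a linear combination of $\one$ and the tables $\hT_kQ_k$ with $k<t$. Hence there are real numbers $h_t,\lambda_t,K_{tk}$, common to all blocks, such that
\[
Q_t(s,a)=h_t+\lambda_tR(s,a)+\sum_{k<t}K_{tk}V_{Q_k}\big(f(s,a,w_k)\big).
\]
On each block, subtract from $Q_t$ its value at the absorbing state $(\dagger,0)$, where $R=0$. This does not change the greedy actions, and the resulting tables satisfy \eqref{eq:normal} with $\vartheta=(\lambda_t,K_{tk})$. So $Q_{T+1}$ has a greedy bad action in some block.

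By Lemma~\ref{lem:gap}, this action has gap at least $20\varepsilon/8>2\varepsilon$ under the rescaled rewards. Every greedy action of a table $Q$ has gap at most $2\norm{Q-Q^\star}_\infty$. Therefore $\norm{Q_{T+1}-Q^\star}_\infty>\varepsilon$. \qed

\section{Proof of Theorem~\ref{thm:upper}}

In this section the MDP is arbitrary, with rewards in $[0,1]$. Let $\sigma(s,a)$ be the standard deviation of $V^\star(s')$ under $P(\cdot\mid s,a)$. Operations on tables are entrywise. The next lemma is a form of the total variance argument of \cite{azar}.

\begin{lemma}\label{lem:pert}
Let $\gamma\ge1/2$, $0<\zeta\le1/(2\sqrt H)$ and $h\ge0$. Suppose that $\norm{Q_0-Q^\star}_\infty\le D$ and that $|Q_{i+1}-\cT Q_i|\le\zeta\sigma+h$ for all $i<k$. Then
\[
\norm{Q_k-Q^\star}_\infty\le\gamma^kD+4\zeta H^{3/2}+hH .
\]
\end{lemma}
\begin{proof}
Put $\theta=\zeta/\sqrt H\le1/(2H)$ and $\varphi(q)=\theta(H^2-q^2)$. Both maps $q\mapsto q\pm\varphi(q)$ are nondecreasing on $[0,H]$. We have $\gamma(PV^\star)^2\ge(Q^\star-R)^2\ge(Q^\star)^2-2H$. Therefore
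\begin{equation}\label{eq:super}
\gamma P\varphi(V^\star)+\zeta\sigma
\le\varphi(Q^\star)+2\theta H-\frac{\theta\sigma^2}2+\zeta\sigma
\le\varphi(Q^\star)+3\zeta\sqrt H .
\end{equation}
Let $D_i=\gamma^iD+H(3\zeta\sqrt H+h)$. We show by induction that $|Q_i-Q^\star|\le\varphi(Q^\star)+D_i$. This is clear for $i=0$. If it holds for $i$, the monotonicity above gives $|V_{Q_i}-V^\star|\le\varphi(V^\star)+D_i$. Then \eqref{eq:super} yields
\[
|Q_{i+1}-Q^\star|\le\gamma P\varphi(V^\star)+\gamma D_i+\zeta\sigma+h\le\varphi(Q^\star)+D_{i+1}.
\]
The lemma follows because $\varphi\le\zeta H^{3/2}$.
\end{proof}

Set $\zeta=\varepsilon/(64H^{3/2})$ and $\zeta'=1/(64H)$. Then $n_1\ge2\Lambda/\zeta^2$ and $n_1\ge n_2\ge2\Lambda/\zeta'^2$. Let $\widehat P$ be the empirical kernel of a fresh batch, and let $X$ be a vector determined before that batch is drawn. At a given pair $(s,a)$, the inequalities of Bernstein and Hoeffding give
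\[
|(\widehat P-P)V^\star|\le\zeta\sigma+\zeta^2H\quad(\text{size }n_1),\qquad
|(\widehat P-P)X|\le\zeta'\norm X_\infty\quad(\text{either size}),
\]
each with failure probability at most $2e^{-\Lambda}$. We use at most two such bounds for each batch and pair. By a union bound, which needs no independence between pairs, all of them hold with probability at least $1-\delta$.

Consider an epoch that starts from $Q_0$ with $\norm{Q_0-Q^\star}_\infty\le D$, where $D\ge\varepsilon$. Write $V_k=V_{Q_k}$, and let $\widehat P_0$ be the empirical kernel of $\mathcal B_0$. The quantity $(Q_{k+1}-\cT Q_k)/\gamma$ equals
\begin{align*}
&(\widehat P-P)V^\star+(\widehat P-P)(V_k-V^\star)&&\text{under Option A},\\
&(\widehat P_0-P)V^\star+(\widehat P_0-P)(V_0-V^\star)+(\widehat P-P)(V_k-V_0)&&\text{under Option B}.
\end{align*}
As long as $\norm{Q_k-Q^\star}_\infty\le2D$, both expressions are bounded in absolute value by $\zeta\sigma+h$, with $h=\zeta^2H+4\zeta'D$. By Lemma~\ref{lem:pert} and induction on $k$,
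\[
\norm{Q_k-Q^\star}_\infty\le\gamma^kD+\frac\varepsilon{16}+\frac{\varepsilon^2}{4096H}+\frac D{16}\le\left(\gamma^k+\frac14\right)D\le2D
\]
throughout the epoch. Since $\gamma^m\le e^{-2}<1/4$, the epoch halves the error bound. The first epoch starts with $D=H$, so the error after $I$ epochs is at most $\varepsilon$. The sample counts are $Imn_1$ for Option A and $I(n_1+mn_2)$ for Option B, which have the stated orders. \qed

\end{document}
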